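# The Price of Unknown Intensities: A Sharp Threshold for Online Community Detection in Event Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point process block models use the timing of interactions to find communities that aggregated counts conceal. Online algorithms fit these models in one pass, keeping a few numbers per node. We determine how much signal such an algorithm needs when neither the labels nor the intensities are known. We consider two communities on $n$ nodes whose intensities are unknown step functions with $H$ steps, and write $\kappa$ for the total signal-to-noise ratio. A batch estimator is consistent as soon as $\kappa\to\infty$. For long streams, and for $H$ between $\log^4 n$ and $n^{o(1)}$, we prove that online inference has a sharp threshold at $\kappa=\sqrt{H\log n}$. Above it, a new algorithm with $O(n\log n)$ bits of memory and a random start labels almost every node correctly. Below it, no algorithm with $n^{1+o(1)}$ bits can even detect that communities exist, whatever its running time. The order of the threshold is unchanged when $H$ and the memory per node are small powers of $n$. Online inference can therefore need polynomially more events than batch inference.

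## 1 Introduction

Many networks are recorded as streams of time-stamped interactions. Block point process models (Matias et al., 2018) cluster the nodes by how their interaction rates vary over time. Fang, Ward and Zheng (2020) proposed fitting these models online, compressing the past into a small array of evidence for each node. Their aim was an estimator with the statistical properties of a batch fit at a fraction of its cost. Their guarantees are local: the initial intensities must be near the truth, and the initial beliefs must already favour the correct labels. This leaves open what an online method can achieve when it starts with neither.

A simple example shows the difficulty. Suppose that in each of $H$ periods, nodes interact slightly more either within their community or across communities, according to an unobserved coin flip. Let $\kappa$ be the signal-to-noise ratio of the whole stream. Two simple forms of aggregation waste most of it.

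- Summing all the counts makes the periods cancel, which leaves a ratio of order $\kappa/H$.
- Analysing one period at a time also gives $\kappa/H$.

A batch method can search over labels and intensities together and use all of $\kappa$. An online method must decide how to combine each period with the past before it knows what that period means. We find the cost of this constraint, including its leading constant.

| Algorithms | Signal | Outcome |
|---|---|---|
| Batch | $\kappa\to\infty$ | almost all labels recovered |
| Online, $O(n\log n)$ bits | $\kappa\ge(1+\delta)\sqrt{H\log n}$ | almost all labels recovered |
| Online, up to $n^{1+\delta/50}$ bits | $\kappa\le(1-\delta)\sqrt{H\log n}$ | detection impossible |

The lower bound is unconditional. It covers every update rule and every initialization that fits in the stated memory, including online variational inference. The matching algorithm needs no warm start and does a constant number of arithmetic operations per event. The lower bound is proved for long streams with weak contrast, and Theorem 1 gives the precise range.

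Section 2 defines the model and reviews earlier work. Section 3 presents the algorithm, Section 4 states and explains the results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2 Background

### 2.1 Network point processes with unknown intensities

Node $i\in[n]$ has a label $z_i\in\{\pm1\}$. Given the labels, the pairs $i<j$ produce independent Poisson processes on $[0,T]$ with intensities

$$\lambda_{ij}(t)=1+f(t)z_iz_j .$$

The interval is divided into $H$ *epochs* of integer length $M=T/H$. On epoch $h$, the *contrast* $f$ equals an unknown constant $a_h\in[-1,1]$. This is the symmetric two-community case of the block inhomogeneous Poisson model of Fang et al., with the step function basis of their experiments and with the two directions of each pair merged. Define

$$\kappa_h=nMa_h^2,\qquad \kappa=\sum_{h=1}^H\kappa_h=n\int_0^Tf(t)^2\,dt .$$

For given coefficients $a_h$, the signal $\kappa$ is proportional to the length of the stream. An estimate $\hat z\in\{\pm1\}^n$ is scored by its overlap $\mathrm{ov}=|\langle\hat z,z\rangle|/n$. We write $Q$ for the law of the stream when $f\equiv0$.

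The closest batch results concern multi-layer block models. Lei and Lin (2023) avoid cancellation between layers by summing squared adjacency matrices. Lei, Zhang and Zhu (2024) show that unrestricted estimators gain linearly in the number of layers. Assuming the low-degree conjecture, they also show that polynomial-time estimators gain only its square root, up to logarithms. Our threshold has the same square root, but it is caused by memory and rests on no conjecture.

### 2.2 Online inference with limited memory

An *online algorithm with $s$ bits* has a state $\Sigma_m\in\{0,1\}^s$ at each integer time $m$. The state $\Sigma_m$ is an arbitrary function of $m$, $\Sigma_{m-1}$, the events in the window $(m-1,m]$, and an independent random seed. Work space within a window is free. Algorithms that process one event at a time are a special case.

Yun et al. (2014) give memory-limited algorithms for static block models. Wu et al. (2021) prove limits for local streaming algorithms, leaving general bounded-memory algorithms aside. Streaming power methods go back to Oja (1982); see Mitliagkas et al. (2013) and Jain et al. (2016). Dey (2026) locates the sharp transition of Oja's algorithm itself.

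Lower bounds against all algorithms are known for tensor PCA (Dudeja and Hsu, 2024), for planted structures such as bicliques (Garg et al., 2026), and for non-Gaussian component analysis (Pensia and Gupta, 2027). We know of no earlier memory lower bound for block models with unknown time-varying intensities.

Our proof borrows three ideas. Bounding the trace of the Fisher information of a short message follows Barnes et al. (2020). Discarding parameter values whose likelihood becomes too large follows Raz (2017). Tracking Fourier levels of the posterior along a stream is in the spirit of Kapralov and Krachun (2019). The new step is an induction that couples the maximum of the likelihood with the operator norm of its second moment matrix.

## 3 An Online Algorithm for Unknown Intensities

Cut every epoch into $L=4\lceil\log n\rceil$ *slices* of length $\ell=M/L$. For a slice with counts $N_{ij}$, let $Y$ be the symmetric matrix with zero diagonal and

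$$Y_{ij}=\frac{N_{ij}-\ell}{\sqrt{n\ell}} .$$

With $u=z/\sqrt n$, a slice in epoch $h$ satisfies

$$Y=\theta\,(uu^\top-I/n)+W,\qquad \theta=a_h\sqrt{n\ell},\qquad\theta^2=\kappa_h/L. \tag{1}$$

The entries of $W$ above the diagonal are independent and centred, with variance at most $(1+|a_h|)/n$.

The matrix $Y$ is never stored. To compute $Yv$, each event on $\{i,j\}$ adds $v_j$ to coordinate $i$ and $v_i$ to coordinate $j$. Centring and scaling take $O(n)$ operations at the end of the slice.

Two slices of the same epoch share the unknown sign of $\theta$, so their product does not depend on that sign in expectation. This gives a one-pass counterpart of the squaring used by Lei and Lin (2023).

**Algorithm 1.** Set $\gamma=\sqrt{(\log n)/H}$, $\zeta=\delta/4$ and $t_*=n^{-1/2+\zeta/2}$. Draw $x\sim N(0,I)$ and let $v$ be any unit vector. In each epoch, with slices $Y_1,\dots,Y_L$, run the following three updates together.

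1. **Pool weak epochs.** Using the running sum $\sum_{a<b}Y_ax$, accumulate $\sum_{a<b}Y_bY_ax$. At the end of the epoch set
$$x\leftarrow x+\frac{\gamma}{L}\sum_{a<b}Y_bY_ax .$$
2. **Catch a strong epoch.** Draw a uniform unit vector $x'$ at the start of the epoch. After slice $b$ set $x'\leftarrow Y_bx'/\|Y_bx'\|$.
3. **Test and refine.** In an odd slice $b$, compute $y=Y_bv$. In an even slice $b$, let $\mathcal V$ be the span of $v,y,x,x'$ as they stood at the start of the slice. Find a unit vector $v'\in\mathcal V$ maximizing $|v'^\top Y_bv'|$. If the maximum is at least $t_*$, set $v\leftarrow v'$.

Output $\hat z=\operatorname{sign}(v)$.

Update 1 multiplies the squared cosine between $x$ and $u$ by about $\exp(\gamma\kappa-H\gamma^2/2)$. It only has to raise this quantity from $1/n$ to just above $n^{-1/2}$. From there a single slice can test candidate vectors, and update 3 finishes quickly. Equating the exponent with $\frac12\log n$ gives $\kappa=\sqrt{H\log n}$.

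## 4 Threshold Analysis

In all lower bounds, $z$ is uniform on $\{\pm1\}^n$. The *random sign contrast* with signal $\kappa$ has $a_h=\pm\sqrt{\kappa/(nT)}$, with independent fair signs.

**Theorem 1.** *Fix $\delta\in(0,1)$. Suppose $\log^4n\le H\le n^{\delta/50}$ and $n^{2+\delta}\le T\le n^{O(1)}$.*

*(a) Algorithm 1 uses $O(n\log n)$ bits. It achieves $\mathrm{ov}\to1$ in probability, uniformly over all labels and all contrasts with $\kappa\ge(1+\delta)\sqrt{H\log n}$.*

*(b) For the random sign contrast with $\kappa\le(1-\delta)\sqrt{H\log n}$, every online algorithm with at most $n^{1+\delta/50}$ bits has $\mathrm{ov}\to0$ in probability. Its advantage in distinguishing the stream from $Q$ also tends to zero.*

The two parts follow from more general statements.

**Community recovery.** The algorithm does not need a long stream.

**Theorem 2.** *The conclusion of Theorem 1(a) holds whenever $\log^4n\le H\le n^{\delta/20}$ and $HL\le T\le n^{O(1)}$.*

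**Limits of online inference.** The lower bound allows general temporal profiles within an epoch. Let $(p_\sigma)$ be a probability distribution on finitely many vectors $\sigma\in[-1,1]^M$. In each epoch, draw $\sigma$ independently and set $f=\epsilon\sigma_m$ on its $m$th window. Put $\tau=n\epsilon^2$, and let $\chi$ be the largest eigenvalue of the matrix

$$\Big[\sqrt{p_\sigma p_{\sigma'}}\,\exp\big(\tau\langle\sigma,\sigma'\rangle\big)\Big]_{\sigma,\sigma'} .$$

**Theorem 3.** *Let $A=\max\{H,\ 10\lceil s/n\rceil\log n\}$, and suppose that*

$$M\tau\le1,\qquad T\ge n^2A^{43},\qquad \chi^H\le\sqrt n\,A^{-21}. \tag{2}$$

*For every online algorithm with $s\ge1$ bits, the law of its seed and its entire state sequence is within total variation $CA^{-1/2}$ of their law under $Q$. Every estimate computed from them has $\mathbb E\,\mathrm{ov}^2\le CA^{-1/2}$. Here $C$ is an absolute constant.*

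For random signs, $M\tau=\kappa/H$ and $\chi=\cosh(\kappa/H)$, so $\chi^H\le\exp(\kappa^2/2H)$. In Theorem 1(b) this is at most $n^{(1-\delta)/2}$, while $A\le n^{\delta/50+o(1)}$. Hence (2) holds for large $n$, and Theorem 1(b) follows.

The quantity $\cosh(\kappa/H)^H$ is the second moment that governs the detection of a signal of unknown shape in white noise (Ingster and Suslina, 2003). Here it measures how far an online algorithm can amplify a chance correlation with the labels.

Mutual information alone does not capture this effect. An algorithm holding a useful vector $x$ can also store $Yx$. It then learns almost as much about $z$ as if it knew the sign of $\theta$. What it cannot do is merge the two into one better vector. The proof therefore tracks both the total information and the information along the best single direction. We show that the second controls the growth of the first. Conversely, while the first is well below $\sqrt n$, the second grows by essentially at most $\chi$ per epoch.

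**Comparison with batch inference.** The following standard argument is included for completeness.

**Proposition 4.** *If $H\le n$, $T\ge H$ and $\kappa\to\infty$, a batch estimator that does not know $f$ achieves $\mathrm{ov}\to1$ in probability.*

Take $\delta=1/2$ and $H=\lfloor n^{1/100}\rfloor$. In the range of Theorem 1, an online algorithm with $n^{1.01}$ bits then needs a stream longer than the batch requirement by a factor of at least $n^{1/200}$.

## 5 Discussion and Extensions

For online algorithms, flexibility in the intensities has a definite cost. Multiplying the number of basis functions by four doubles the number of events required, while the batch requirement is unaffected. The batch estimator of Proposition 4 uses exhaustive search. Theorem 1 shows that such computing power does not help once memory is limited, since a linear-time algorithm attains the threshold.

The results have several limits.

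- The lower bound assumes $T\ge n^{2+\delta}$, so that a single window carries very little information. Some condition on $T$ is necessary, because a very short stream can simply be stored. We do not know the weakest one.
- The powers of $n$ allowed for $H$ and $s/n$ are small, and we have not optimized them. It is natural to conjecture the threshold $\sqrt{H\log(n^2/s)}$ for larger subquadratic memory.
- We treat one pass, two communities and Poisson events. Several passes and self-exciting processes both remove the independence between windows that the proof uses.

## Appendix A. Useful Lemmas

Throughout, $n$ is large and $C$ is an absolute constant that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order.

In Appendices A and B we assume (2). The matrix defining $\chi$ dominates $[\sqrt{p_\sigma p_{\sigma'}}]$ and has trace at most $\mathrm e$, so $1\le\chi\le \mathrm e$. Thus (2) gives $n\ge A^{42}$ and $\tau\le H/T$, and therefore

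$$\eta:=1/n+n^2\tau\le2A^{-42}. \tag{3}$$

Let $\mathcal G_m$ be generated by the seed and the states up to time $m$. In these two appendices, $\mathbb E$ is expectation under $Q$ and $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal G_{m-1}]$. We write $\mathbb E_z$ for the uniform average over labels. For a pair $e=\{i,j\}$, put $z_e=z_iz_j$. Let $\varphi(x)=x\log x-x+1$.

**Lemma 1 (one window).** *Suppose the labels are $z$ and the contrast in window $m$ is $\epsilon b$, with $|b|\le1$. The likelihood ratio of $\Sigma_m$ given $\mathcal G_{m-1}$, relative to $Q$, is*

$$F_m(z,b)=1+b\,q_m(z)+r_m(z,b),\qquad q_m(z)=\sum_eX_{m,e}\,z_e .$$

*Here $X_m$ is a $\mathcal G_m$-measurable symmetric matrix with zero diagonal that depends on neither $z$ nor $b$. Both $X=X_m$ and $r=r_m(z,b)$ have conditional mean zero. For fixed arrays $c$ and $G$,*

$$\mathbb E_m\Big(\sum_ec_eX_e\Big)^2\le\frac\tau n\sum_ec_e^2,\qquad \mathbb E_m\|X\|_F^2\le\tau A,\qquad \mathbb E_m\|X\|_F^4+\mathbb E_mr^2\le5n^2\tau^2, \tag{4}$$

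$$\mathbb E_mX^2\preceq\tau I,\qquad \mathbb E_m\langle G,X\rangle^2\le\frac{2\tau}n\|G\|_F^2,\qquad \|\mathbb E_m[X\otimes X]\|_F\le\tau\sqrt{2A/n}. \tag{5}$$

*Proof.* Under $Q$, the counts $N_e$ in the window are independent Poisson(1) variables, independent of $\mathcal G_{m-1}$. The likelihood ratio of the window is

$$\mathcal L=\prod_e(1+\epsilon bz_e)^{N_e}\exp(-\epsilon bz_e),$$

and $F_m=\mathbb E[\mathcal L\mid\mathcal G_m]$. The orthogonal projection of $\mathcal L$ on affine functions of the counts is $1+\epsilon b\sum_ez_e(N_e-1)$. The residual has second moment $\exp(y)-1-y\le y^2$, where $y=\epsilon^2b^2\binom n2\le n\tau\le1$.

Let $r$ be the conditional expectation of this residual given $\mathcal G_m$. Put $\bar N_e=\mathbb E[N_e\mid\mathcal G_m]$ and $X_e=\epsilon(\bar N_e-1)$. Jensen's inequality gives the first and third bounds in (4).

A law with mean $x$ has relative entropy at least $\varphi(x)$ from Poisson(1). Since the counts are independent, conditionally on $\mathcal G_{m-1}$ we have

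$$\sum_e\mathbb E_m\varphi(\bar N_e)\le\sum_eI(N_e;\Sigma_m)\le s .$$

For $x\ge0$ we have $(x-1)^2\le4\varphi(x)\log n+4(x-\log n)_+^2$. By Jensen's inequality and the Poisson tail bound, the last term contributes at most $1$ in total over all pairs. Hence $\sum_e\mathbb E_m(\bar N_e-1)^2\le5s\log n$, which gives the second bound in (4).

The first two bounds in (5) follow from the first in (4). They and (4) show that the covariance matrix of the entries of $X$ has norm at most $2\tau/n$ and trace at most $\tau A$. Its squared Frobenius norm is at most the product, which is the last bound. ∎

For a function $\psi\ge0$ on $\{\pm1\}^n$, define

$$Z(\psi)=\mathbb E_z\psi,\qquad S(\psi)=\mathbb E_z[\psi\,zz^\top],\qquad D(\psi)=S(\psi)-Z(\psi)I .$$

Let $\hat\psi(J)=\mathbb E_z[\psi\prod_{i\in J}z_i]$, and let $\hat\psi_4$ be the vector of these coefficients with $|J|=4$.

**Lemma 2 (low levels).** *If $0\le\psi\le\exp(K)$ with $K\ge2$, and $Z=Z(\psi)$, then*

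$$\|D(\psi)\|_F\le C(1+Z)K,\qquad\|\hat\psi_4\|_2\le C(1+Z)K^2 .$$

*Also, $\mathbb E_z[\psi g^2]\le C(1+Z)K^2\,\mathbb E_zg^2$ for every polynomial $g$ of degree at most two.*

*Proof.* Hypercontractivity (O'Donnell, 2014, Theorem 9.21) states that $\|g\|_K\le(K-1)^{k/2}\|g\|_2$ for $g$ of degree at most $k$. By interpolation, $\|\psi\|_{K/(K-1)}\le \mathrm e(1+Z)$. Hölder's inequality therefore gives

$$\mathbb E_z[\psi|g|]\le \mathrm e(1+Z)K^{k/2}\|g\|_2 .$$

The first two claims follow by duality. For the third, apply this bound to $g^2$ and use $\|g^2\|_2\le9\|g\|_2^2$. ∎

Now renumber the windows of one epoch as $1,\dots,M$ and condition on its past $\mathcal G_0$. Define

$$U^\sigma_{m,j}=(I+\sigma_mX_m)\cdots(I+\sigma_{j+1}X_{j+1}),\qquad U^\sigma_m=U^\sigma_{m,0}.$$

**Lemma 3 (amplification).** *We have $\mathbb E[\|U^\sigma_{m,j}\|^2\mid\mathcal G_j]\le CA$. If $P$ is a fixed $n\times d$ matrix with orthonormal columns, then*

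$$\mathbb E\Big(\Big\|\sum_\sigma p_\sigma U_M^\sigma PP^\top U_M^{\sigma\top}\Big\|-\chi\Big)_+\le Cd\sqrt\eta .$$

*Proof.* As a function of $m$, the matrix $U^\sigma_{m,j}-I$ is a martingale. By (4) and (5), its increment has conditional squared Frobenius norm at most $2\tau A+2\tau\|U^\sigma_{m-1,j}-I\|_F^2$. Since $M\tau\le1$, the first claim follows from Gronwall's inequality.

For the second, place the matrices $\sqrt{p_\sigma}\,U_m^\sigma P$ side by side to form $B_m$. The norm in question equals $\|G_M\|$, where $G_m=B_m^\top B_m$. Let $J_m$ be block diagonal with blocks $\sigma_mI_d$. Then $B_m=B_{m-1}+X_mB_{m-1}J_m$. Writing $B=B_{m-1}$, we obtain

$$G_m=G_{m-1}+J_mB^\top(\mathbb E_mX_m^2)BJ_m+\Xi_m,$$

where

$$\Xi_m=B^\top X_mBJ_m+J_mB^\top X_mB+J_mB^\top(X_m^2-\mathbb E_mX_m^2)BJ_m .$$

The $\Xi_m$ are martingale differences. By (4) and (5),

$$\mathbb E_m\|\Xi_m\|_F^2+\mathbb E_m(\operatorname{tr}\Xi_m)^2\le C(\tau/n+n^2\tau^2)\|B\|_F^4=C\tau\eta\,(\operatorname{tr}G_{m-1})^2 .$$

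Moreover $G_m\preceq\mathcal T_m(G_{m-1})+\Xi_m$, where $\mathcal T_m(G)=G+\tau J_mGJ_m$. Taking traces and using $\operatorname{tr}G_0=d$, we get $\mathbb E(\operatorname{tr}G_m)^2\le Cd^2$.

The maps $\mathcal T_m$ are deterministic and linear. They preserve $\preceq$ and increase Frobenius norms by a factor of at most $1+\tau$. Hence

$$G_M\preceq\mathcal T_M\cdots\mathcal T_1(G_0)+\sum_m\mathcal T_M\cdots\mathcal T_{m+1}(\Xi_m).$$

By orthogonality, the sum has mean squared Frobenius norm at most $C\eta d^2$. The first term has blocks

$$\sqrt{p_\sigma p_{\sigma'}}\prod_m(1+\tau\sigma_m\sigma'_m)\,I_d=\sqrt{p_\sigma p_{\sigma'}}\big(\exp(\tau\langle\sigma,\sigma'\rangle)+O(\tau)\big)I_d ,$$

so its norm is at most $\chi+C\tau$. ∎

## Appendix B. Proof of Theorem 3

Set

$$\Lambda_h=A^4(\chi+1/A)^h,\qquad K_h=A^5\Lambda_h .$$

By (2), $A^4\le\Lambda_h\le \mathrm e\sqrt n\,A^{-17}$ for all $h\le H$.

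We construct truncated likelihoods $\psi^{(h)}$, starting from $\psi^{(0)}\equiv1$. Given $\psi^{(h)}$ and a profile $\sigma$, start the next epoch with $\psi_0^\sigma=\psi^{(h)}$ and put

$$\tilde\psi_m^\sigma=\psi^\sigma_{m-1}F_m(\cdot,\sigma_m),\qquad \psi_m^\sigma=\tilde\psi_m^\sigma\,\mathbf 1\{\tilde\psi_m^\sigma\le\exp(K_{h+1})\},\qquad \psi^{(h+1)}=\sum_\sigma p_\sigma\psi_M^\sigma .$$

Then $0\le\psi^{(h)}\le\exp(K_h)$. Because profiles are independent across epochs, $\psi^{(h)}(z)$ is at most the likelihood ratio of the first $h$ epochs of states given $z$.

**Lemma 4 (one epoch).** *Suppose $h<H$, $Z(\psi^{(h)})\le2$ and $\|S(\psi^{(h)})\|\le\Lambda_h$. Conditionally on the past,*

$$\mathbb E\big|Z(\psi^{(h+1)})-Z(\psi^{(h)})\big|\le CA^{-2},\qquad \mathbb E\big(\|S(\psi^{(h+1)})\|-\chi\Lambda_h\big)_+\le C\Lambda_hA^{-3}.$$

*Proof.* Write $\Lambda=\Lambda_h$ and $K=K_{h+1}\le3A^5\Lambda$, and let $\omega^2=A+K^4/n+K^2n^2\tau$. The bounds on $\Lambda$ and (3) give

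$$K^2/n+n^2\tau\le CA^{-24},\qquad A+\omega\le C\Lambda A^{-3}. \tag{6}$$

In Steps 1–3 we fix $\sigma$ and omit it from the notation. Let $Z_m,S_m,D_m$ be the moments of $\psi_m$. Let $k_m=Z(\tilde\psi_m-\psi_m)\ge0$ be the mass removed in window $m$.

**Step 1: total mass.** We have

$$Z_m-Z_{m-1}+k_m=\sigma_m\sum_eX_{m,e}D_{m-1,e}+\mathbb E_z[\psi_{m-1}r_m].$$

The right side is a martingale difference. By Lemmas 1 and 2, its conditional variance is at most $C\tau(K^2/n+n^2\tau)(1+Z_{m-1})^2$. Since $Z_m$ and $k_m$ are nonnegative, Gronwall's inequality and (6) give

$$\mathbb E(1+Z_m)^2\le C,\qquad \mathbb E\sum_mk_m\le2,\qquad \mathbb E\Big|Z_M-Z_0+\sum_mk_m\Big|\le CA^{-12}. \tag{7}$$

**Step 2: second moments.** Abbreviate $X=X_m$, and let $\psi,Z,D$ denote the values at time $m-1$. For $i\ne j$, sort the pairs $e$ by their intersection with $\{i,j\}$. This gives

$$\mathbb E_z[\psi q_mz_iz_j]=ZX_{ij}+(XD+DX)_{ij}+\Psi_{ij},\qquad \Psi_{ij}=\sum_{e\cap\{i,j\}=\emptyset}X_e\,\hat\psi(e\cup\{i,j\}).$$

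Put $R_{ij}=\mathbb E_z[\psi r_mz_iz_j]$ for $i\ne j$, and give $R$ and $\Psi$ zero diagonals. Then

$$D(\tilde\psi_m)=(I+\sigma_mX)D(I+\sigma_mX)+\mathcal E_m,$$

where

$$\mathcal E_m=\sigma_m\big(ZX-\operatorname{diag}(XD+DX)+\Psi\big)+R-XDX .$$

By (4),

$$\mathbb E_m\|ZX\|_F^2\le\tau AZ^2,\qquad \mathbb E_m\|\operatorname{diag}(XD+DX)\|_F^2\le\frac{4\tau}n\|D\|_F^2,$$

$$\mathbb E_m\|\Psi\|_F^2\le\frac{12\tau}n\|\hat\psi_4\|_2^2,\qquad \mathbb E_m\|XDX\|_F^2\le5n^2\tau^2\|D\|_F^2 .$$

Duality, Cauchy–Schwarz and the last part of Lemma 2 give $\|R\|_F^2\le C(1+Z)K^2\,\mathbb E_z[\psi r_m^2]$.

Only $XDX$ can have a nonzero conditional mean. For any fixed matrix $V$, the last bound in (5) gives

$$\|\mathbb E_m[XVX]\|_F\le\tau\sqrt{2A/n}\,\|V\|_F. \tag{8}$$

Combining these estimates with Lemma 2,

$$\mathbb E_m\|\mathcal E_m\|_F^2\le C\tau\omega^2(1+Z)^2,\qquad\|\mathbb E_m\mathcal E_m\|_F\le C\tau\omega(1+Z).$$

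Define $V_0=0$ and $V_m=(I+\sigma_mX_m)V_{m-1}(I+\sigma_mX_m)+\mathcal E_m$. By (4), (5) and (8), its increments satisfy

$$\|\mathbb E_m[V_m-V_{m-1}]\|_F\le C\tau\big(\|V_{m-1}\|_F+\omega(1+Z)\big),$$

$$\mathbb E_m\|V_m-V_{m-1}\|_F^2\le C\tau\big(\|V_{m-1}\|_F^2+\omega^2(1+Z)^2\big).$$

With (7), Gronwall's inequality gives $\mathbb E\|V_m\|_F^2\le C\omega^2$.

Truncation subtracts a positive semidefinite matrix from $S$, so $D_m\preceq D(\tilde\psi_m)+k_mI$. Congruence preserves $\preceq$. Iterating,

$$S_m\preceq U_mD_0U_m^\top+\xi_mI,\qquad \xi_m=Z_m+\|V_m\|_F+\sum_{j\le m}k_j\|U_{m,j}\|^2. \tag{9}$$

Since $k_j$ is $\mathcal G_j$-measurable, Lemma 3, (6) and (7) give the first bound below. The second then follows from $D_0\preceq\Lambda I$:

$$\mathbb E\xi_m\le C\Lambda A^{-3},\qquad\mathbb E\|S_m\|\le CA\Lambda . \tag{10}$$

**Step 3: removed mass.** For each $z$, let $\Pi_m(z)$ be the product of $F_1,\dots,F_m$, stopped at the window in which $z$ is removed. This is a nonnegative martingale starting from $1$. Before removal, its $\varphi$-increment has conditional mean

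$$\Pi_{m-1}\,\mathbb E_m[F_m\log F_m]\le\Pi_{m-1}\,\mathbb E_m(F_m-1)^2 .$$

At removal, $\log\Pi_m\ge K_{h+1}-K_h\ge A^4\Lambda$, and the amount removed is $\psi_0(z)\Pi_m(z)$. Therefore

$$(A^4\Lambda-1)\,\mathbb E\sum_mk_m\le\mathbb E\,\mathbb E_z[\psi_0\varphi(\Pi_M)]\le\sum_m\mathbb E\,\mathbb E_z[\psi_{m-1}(F_m-1)^2]. \tag{11}$$

With the abbreviations of Step 2,

$$\mathbb E_z[\psi q_m^2]=\tfrac12Z\|X\|_F^2+\operatorname{tr}(X^2D)+\sum_{e\cap e'=\emptyset}X_eX_{e'}\,\hat\psi(e\cup e').$$

The first two terms sum to at most $\operatorname{tr}(X^2S_{m-1})$, whose conditional mean is at most $\tau A\|S_{m-1}\|$. By (5) and Lemma 2, the last term has conditional mean at most $C\tau\sqrt{A/n}\,(1+Z)K^2$. Also $\mathbb E_m\mathbb E_z[\psi r_m^2]\le5n^2\tau^2Z$.

By (6), (7) and (10), the right side of (11) is thus at most $CA^2\Lambda$. Hence $\mathbb E\sum_mk_m\le CA^{-2}$. Combining this with (7) and averaging over $\sigma$ proves the first claim.

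**Step 4: averaging over profiles.** Let the columns of $P$ be the eigenvectors of $D_0$ with eigenvalue above $\Lambda A^{-4}$. They do not depend on $\sigma$. By Lemma 2, their number is $d\le CK^2A^8/\Lambda^2\le CA^{18}$. Moreover $D_0\preceq\Lambda PP^\top+\Lambda A^{-4}I$. Averaging (9) over $\sigma$ gives

$$\|S(\psi^{(h+1)})\|\le\Lambda\Big\|\sum_\sigma p_\sigma U_M^\sigma PP^\top U_M^{\sigma\top}\Big\|+\sum_\sigma p_\sigma\big(\Lambda A^{-4}\|U_M^\sigma\|^2+\xi_M^\sigma\big).$$

By (3), $d\sqrt\eta\le CA^{-3}$. Lemma 3 and (10) now prove the second claim. ∎

**Completion of the proof.** Apply Lemma 4 until its hypotheses first fail. By Markov's inequality, each of these epochs has probability at most $CA^{-2}$ of violating $\|S(\psi^{(h+1)})\|\le\Lambda_{h+1}$. The absolute changes of $Z$ over these epochs have total expectation at most $CHA^{-2}\le C/A$. So there is an event $\mathcal A\in\mathcal G_T$ with $Q(\mathcal A)\ge1-CA^{-1/2}$ on which

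$$|Z(\psi^{(H)})-1|\le A^{-1/2},\qquad\|S(\psi^{(H)})\|\le\Lambda_H .$$

The likelihood ratio of the state sequence is at least $Z(\psi^{(H)})\mathbf 1_{\mathcal A}$. Its total variation distance from $Q$ is therefore at most

$$\mathbb E\big(1-Z(\psi^{(H)})\mathbf 1_{\mathcal A}\big)_+\le CA^{-1/2}.$$

Similarly, the joint law of labels and states dominates the measure with density $\psi^{(H)}\mathbf 1_{\mathcal A}$ relative to the product of the uniform law and $Q$. This measure has mass at least $1-CA^{-1/2}$. Its contribution to the mean of $\mathrm{ov}^2$ is

$$n^{-2}\,\mathbb E\big[\mathbf 1_{\mathcal A}\,\hat z^\top S(\psi^{(H)})\hat z\big]\le\Lambda_H/n\le CA^{-17}.$$

The remaining mass contributes at most $CA^{-1/2}$. This proves Theorem 3. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 4

Here $z$ and $f$ are fixed, and probabilities refer to the true stream. All estimates are uniform in $z$ and $f$.

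We use Bernstein's inequality in the following form. Consider a centred linear combination of independent Poisson variables, with variance at most $V$ and coefficients bounded by $b$. It exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2V+2bt/3))$.

**Proof of Theorem 2.** Let $\rho(v)=\langle u,v\rangle^2/\|v\|^2$, and let $\rho(\mathcal V)$ be its maximum over a subspace $\mathcal V$. Put

$$w=\log\log n,\qquad \nu=n^{-1/2}\log^2n,\qquad\rho_*=n^{-1/2+\zeta}.$$

There are $HL\le n^{\zeta/4}$ slices, each of length $\ell\ge1$. With probability $1-o(1)$, every slice satisfies

$$\|W\|\le w,\qquad|b^\top Wb'|\le\nu . \tag{12}$$

The second bound is needed only for the boundedly many pairs of unit vectors $b,b'$ used below, all determined before the slice. It follows from Bernstein's inequality.

For the first bound, truncate the entries at $\nu$ and use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). For a symmetric matrix with independent centred entries bounded by $O(\nu)$ and row variances $O(1)$, they give $\mathbb P(\|W\|>C+t)\le n\exp(-ct^2/\nu^2)$.

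Call an epoch *active* if $\kappa_h\ge1/H$. Its slices have $|\theta|\ge n^{-\zeta/8}$. The inactive epochs have total signal at most $1$.

**Step 1: testing and refinement.** Consider an even slice with $\rho(\mathcal V)\ge n^{-1/2}$. By (1) and (12), every unit $b\in\mathcal V$ satisfies

$$|b^\top Yb-\theta\rho(b)|\le4\nu+|\theta|/n .$$

So the update is accepted if $|\theta|\rho(\mathcal V)\ge2t_*$. Conversely, if it is accepted then $|\theta|\rho(\mathcal V)\ge t_*/3$, and

$$\rho(v')\ge\rho(\mathcal V)-8\nu/|\theta|-2/n\ge(1-n^{-\zeta/3})\,\rho(\mathcal V). \tag{13}$$

Say that a *handover* occurs if $x$ or $x'$ has $\rho\ge\rho_*$ at the start of an even slice of an active epoch. That update is accepted. The losses in (13) over all slices multiply to $1-o(1)$. Hence $\rho(v)\ge\rho_*/2$ from then on, and every later update in an active epoch is accepted.

Consider a later odd slice of an active epoch. Write $v=\alpha u+v_\perp$, with $v_\perp\perp u$. The next subspace $\mathcal V$ contains

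$$y+\theta v/n=\theta\alpha u+Wv=\beta u+y_\perp,\qquad y_\perp\perp u .$$

By (12), $\beta^2\ge\theta^2\alpha^2/2$, $\|y_\perp\|\le w$ and $|\langle v_\perp,y_\perp\rangle|\le\nu\|v_\perp\|$. Therefore

$$\frac{\rho(\mathcal V)}{1-\rho(\mathcal V)}\ge\max_t\frac{(\alpha+t\beta)^2}{(1+\nu)(\|v_\perp\|^2+t^2w^2)}\ge\frac1{1+\nu}\Big(\frac{\rho(v)}{1-\rho(v)}+\frac{\theta^2\rho(v)}{2w^2}\Big).$$

Let $\Omega=\min\{w,\rho(v)/(1-\rho(v))\}$, so that $\rho(v)\ge\Omega/(2w)$. By (13), this pair of slices replaces $\Omega$ by at least

$$(1-Cwn^{-\zeta/3})\min\Big\{w,\ \Omega\Big(1+\frac{\theta^2}{4w^3}\Big)\Big\}.$$

In an inactive epoch the same bound holds with $\theta$ replaced by $0$. For large $n$, concavity gives $\log(1+\theta^2/4w^3)\ge\min\{1,\theta^2/w^4\}$. So it suffices to find a handover after which

$$\sum_{\text{later odd slices of active epochs}}\min\{1,\theta^2/w^4\}\ge\log n . \tag{14}$$

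Indeed, the final $\Omega$ is then at least $(1-o(1))w$, so $\rho(v)\to1$. Up to a global sign, $\operatorname{sign}(v)$ then errs on a fraction of at most $\min_\pm\|v\pm u\|^2\to0$ of the nodes.

**Step 2: some epoch has $\theta^2\ge w^4$.** At the start of this epoch, $\rho(x')\ge1/(nw)$ with probability $1-o(1)$. By Chebyshev's inequality, a slice satisfies

$$|\langle u,Yx'\rangle|\ge\tfrac12|\theta|\sqrt{\rho(x')}$$

except with conditional probability $C/(n\theta^2\rho(x'))$. The component of $Yx'$ orthogonal to $u$ has norm at most $w+|\theta|/n$. Hence $\rho(x')$ is replaced by at least $\min\{1/2,\,3\rho(x')\}$.

The failure probabilities sum to $O(w^{-3}+L/n)$. A handover therefore occurs within $\lceil\log n\rceil+2$ slices, and the rest of this epoch gives (14).

**Step 3: every epoch has $\theta^2<w^4$.** Now $\kappa_h\le Lw^4$. Since $H\ge\log^4n$, both $\gamma\kappa_h$ and $a_h$ tend to zero uniformly in $h$.

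Let $\Phi_h=I+\frac\gamma L\sum_{a<b}Y_bY_a$ and $\bar Y=\theta(uu^\top-I/n)$. The matrix $\mathbb E\Phi_h$ has eigenvalue $1+O(\gamma\kappa_h/n^2)$ on $u^\perp$. Its eigenvalue on $u$ is

$$g_h=1+\frac{L-1}{2L}\Big(1-\frac1n\Big)^2\gamma\kappa_h,\qquad\text{so}\qquad g_h^2=\exp\big((1+o(1))\gamma\kappa_h\big).$$

Its fluctuation is

$$\Phi_h-\mathbb E\Phi_h=\frac\gamma L\Big[\sum_{a<b}W_bW_a+\sum_a\big((a-1)W_a\bar Y+(L-a)\bar YW_a\big)\Big].$$

Applied to a fixed vector $x$, the summands are mutually orthogonal in mean square. We have $\mathbb EW^2\preceq(1+o(1))I$ and $\mathbb E(u^\top Wx)^2\le4\|x\|^2/n$. So the double sum contributes at most $(\frac12+o(1))\gamma^2\|x\|^2$, and the single sum at most $C\gamma^2\kappa_h(\langle u,x\rangle^2+\|x\|^2/n)$. These bounds give

$$\mathbb E\|\Phi_hx\|^2\le\Big[1+\big(\tfrac12+o(1)\big)\gamma^2+(1+o(1))\gamma\kappa_h\,\rho(x)\Big]\|x\|^2, \tag{15}$$

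$$\operatorname{Var}\langle u,\Phi_hx\rangle\le C\gamma^2(1+\kappa_h)\|x\|^2/n . \tag{16}$$

Let $h_1$ be the first active epoch with $\sum_{h<h_1}\kappa_h\ge(1+\delta/2)\sqrt{H\log n}$. Each $\kappa_h$ is $o(\sqrt{H\log n})$, and the inactive epochs have total signal at most $1$. So $h_1$ exists, and the active epochs after it have total signal at least $(\delta/2-o(1))\sqrt{H\log n}$. Thus (14) holds for any handover up to and including epoch $h_1$.

Put $\Gamma_h=g_1\cdots g_h$, so that $\Gamma_{h_1-1}^2=n^{1+\delta/2+o(1)}$. Since $H\gamma^2=\log n$, bound (15) with $\rho\le1$ gives

$$\mathbb E\|\Phi_h\cdots\Phi_1u\|^2\le n^{1/2+o(1)}\,\Gamma_h^2\qquad(h<h_1).$$

The sequence $u^\top\Phi_h\cdots\Phi_1u/\Gamma_h$ is a martingale with mean one. By (16), its variance is at most $n^{-1/2+o(1)}$ for $h<h_1$. By Doob's inequality it stays above $1/2$ with probability $1-o(1)$.

Given the stream, the value of $\langle u,x\rangle$ after epoch $h$ is a centred Gaussian. Its standard deviation is at least $|u^\top\Phi_h\cdots\Phi_1u|$. So, with probability $1-o(1)$, at the start of epoch $h_1$,

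$$\langle u,x\rangle^2\ge n^{1+\delta/2-o(1)} . \tag{17}$$

Let $\mathcal B$ be the event that no active epoch before $h_1$ starts with $\rho(x)\ge\rho_*$. Until such an epoch occurs,

$$\gamma\kappa_h\rho(x)\le\gamma\max\{1/H,\ Lw^4\rho_*\}=o(\gamma^2).$$

Then (15) gives $\mathbb E[\|x\|^2\mathbf 1_{\mathcal B}]\le n^{3/2+o(1)}$ at the start of epoch $h_1$. By (17) and Markov's inequality, with probability $1-o(1)$ either $\mathcal B$ fails or

$$\rho(x)\ge n^{-1/2+\delta/2-o(1)}\ge\rho_*$$

at that time. In both cases a handover occurs by epoch $h_1$.

**Step 4: precision.** The algorithm holds $O(n)$ numbers. Store them in fixed point with $C'\log n$ bits, saturating on overflow. The stream has polynomially many events, so a large $C'$ makes the rounding error per slice smaller than any prescribed power of $1/n$.

Steps 1 and 2 use one-slice inequalities that tolerate such errors. They hold for any value of $x$ determined by the past. The eigenproblem in update 3 has dimension at most four, and its entries can be accumulated exactly from the stored vectors, up to a common scale factor.

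In Step 3, an error made in one epoch is multiplied by later independent matrices. By (15), these increase its mean square by at most $n^3$ before epoch $h_1$. The same bound rules out overflow. The Gaussian argument above also shows that $|\langle u,x\rangle|\ge1/n$ throughout this period with probability $1-o(1)$. So rounding changes $\rho(x)$ by a factor $1+o(1)$, which Step 1 tolerates. This proves Theorem 2. ∎

**Proof of Proposition 4.** Form one matrix $Y_h$ per epoch as in (1), with $\ell=M$, so that $\theta_h^2=\kappa_h$. Let $\hat u$ maximize $\sum_h(b^\top Y_hb)^2$ over $b\in\{\pm n^{-1/2}\}^n$.

Fix such a $b$ and a unit vector $c\in\mathbb R^H$. The variable $\sum_hc_h\,b^\top W_hb$ has variance at most $4/n$ and Poisson coefficients at most $2n^{-3/2}$. By Bernstein's inequality, it is bounded by a constant except with probability $\exp(-5n)$. Take a union bound over the $2^n$ choices of $b$ and a $\frac12$-net of at most $5^H$ vectors $c$. With probability $1-o(1)$,

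$$\max_b\big\|(b^\top W_hb)_{h\le H}\big\|_2\le C .$$

The signal part of $(b^\top Y_hb)_{h\le H}$ has norm $\sqrt\kappa\,|\rho(b)-1/n|$. Comparing $\hat u$ with $u$ gives $\rho(\hat u)\ge1-2C/\sqrt\kappa$ for large $\kappa$. Hence $\hat z=\sqrt n\,\hat u$ has overlap tending to one. ∎
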